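# HOW LARGE MUST AN ORDER-PRESERVING CALIBRATION CORESET BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Price-preserving calibration coresets (PPCC) are meant to rank all budget-feasible quantization configurations as the deployment distribution does. Existing guarantees bound a moment surrogate, and leave open whether such a coreset exists. We settle this question for smoothed prices. Let $L$ be the number of layers, $n=\Theta(L)$ the number of free local prices, and $e^h$ the number of distinct configuration comparisons. For a representative pool of size $M$, order-preserving coresets of size $N$ appear at the sharp threshold $\log\binom MN=nh=\Theta(L^2)$, within a window of width $O(L\log^5L)$. Below the window, the optimal price-gap distortion is $\binom MN^{-1/n}e^{\pm O(\log^5L)}$. Above it, the distortion is exactly zero. The lower bounds hold for every polynomially bounded pool after an inverse-polynomial Gaussian perturbation. They follow from a rigidity theorem: outside polylogarithmically many directions, the ranking determines the prices to precision $e^{-h+O(\log^2L)}$. We also show that free sample weights lower the threshold to $(1+o(1))n$ samples, and that finding an equal-weight order-preserving coreset is as hard as worst-case lattice problems.

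## 1 INTRODUCTION

Budget-constrained post-training quantization (PTQ) assigns a bitwidth, granularity and transformation to each layer. PricePTQ (Qiu et al., 2026) compares these assignments through a price that adds over layers and is estimated from calibration data. The PPCC paper (Anonymous, 2026) asks what a subset of that data should retain. It proposes *order preservation*, under which the subset ranks every feasible configuration correctly. It then relaxes this requirement to a one-sided distortion that penalizes only shrinking price gaps.

Its selector matches weighted moments at least as well as random sampling does on average. Results on random subset sums give far more accurate mean matching (Turner et al., 2020; Becchetti et al., 2022). Appx. A reviews these and other connections.

Matching the mean, however, is only a sufficient condition. A coreset may move the prices anywhere in the cone of vectors with the right ranking, and it may enlarge gaps at no charge. A deliberately biased coreset might therefore be much smaller than an accurate one. This leaves a basic question: *how many samples does it take to preserve the ranking, and how much is saved by not preserving the prices?*

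Our **first** contribution is a rigidity theorem for budgeted rankings (Thm. 3.1). For arbitrary slightly perturbed prices, the cone has width about one over the number of distinct comparisons, in all but $\log^5L$ directions. A one-dimensional convex program gives that number from the costs and the budget (Prop. 2.3).

Our **second** contribution determines the optimal value of the PPCC problem and the threshold for order preservation, including its leading constant (Thm. 4.1). To leading order, nothing is saved over matching the prices. For example, two unconstrained candidates per layer and a representative pool of size $L^b$, $b>2$, give the critical size
$$N=(1+o(1))\frac{L^2\log 3}{(b-2)\log L}.$$
In contrast, $\lceil L\log^2L\rceil$ samples suffice to preserve the best configuration (Cor. 4.2).

Our **third** contribution measures the cost of equal weights. With free weights, the threshold for preserving the pool's ranking is $(1+o(1))n$ samples, and linear algebra attains it (Thm. 4.3). With equal weights, a polynomial-time selector would break a standard lattice assumption, even where solutions exist (Thm. 4.4).

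## 2 ORDER-PRESERVING CALIBRATION CORESETS

We express the PPCC problem in price coordinates (Sec. 2.1), specify the random model (Sec. 2.2), and count the comparisons (Sec. 2.3). Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and "w.h.p." means with probability $1-o(1)$ as $L\to\infty$.

### 2.1 Problem Formulation

Layer $l$ has candidates $\mathcal A_l$ with costs $\kappa_l$. The feasible family is $\mathcal F=\{\alpha\in\prod_l\mathcal A_l:\sum_l\kappa_l(\alpha_l)\le C\}$. We label a cheapest candidate in each layer by $0$, subtract its cost, and rescale.

**Assumption 2.1 (Budgeted Family).** For constants $m$ and $c_0>0$, we have $2\le|\mathcal A_l|\le m$, $\kappa_l(0)=0$, $\kappa_l(a)\in[0,1]$, and $c_0L\le C\le\sum_l\max_a\kappa_l(a)$.

The largest allowed $C$ gives the unconstrained family. Following the PPCC analysis, we use the quadratic price with frozen candidate responses. We need only its additivity, $p(x;\alpha)=\sum_lp_l(x;\alpha_l)$.

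Let $n=\sum_l(|\mathcal A_l|-1)$. Index the standard basis $e_{l,a}$ of $\mathbb R^n$ by pairs with $a\ne0$, and put $e_{l,0}=0$. Define
$$v(x)_{l,a}=p_l(x;a)-p_l(x;0),\qquad e(\alpha)=\sum_le_{l,\alpha_l},\qquad \mathcal Z=\{e(\alpha)-e(\beta):\alpha,\beta\in\mathcal F\}.$$
The elements of $\mathcal Z$ are the *comparisons*. They lie in $\{-1,0,1\}^n$ and satisfy $|z|^2\le2L$.

Let $\mu=\mathbb E_{x\sim P}\,v(x)$ be the deployment price vector, and let $v_1,\dots,v_M$ be the price vectors of the pool. A bar denotes a pool average, and a subscript $S$ denotes an average over $S\subseteq[M]$. The PPCC problem is
$$d^*=\min_{|S|=N}d(P,\widehat Q_S),\qquad d(P,\widehat Q_S)=\max_{z\in\mathcal Z:\ \langle z,\mu\rangle>0}\big[\langle z,\mu-v_S\rangle\big]_+ .\tag{1}$$

A vector $u$ is *order preserving* if $\langle z,u\rangle$ and $\langle z,\mu\rangle$ have the same sign for every $z\in\mathcal Z$. A coreset is order preserving if $v_S$ is. More weakly, $u$ is *$\varepsilon$-consistent* if
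$$\langle z,u\rangle>0\quad\text{whenever } z\in\mathcal Z \text{ and } \langle z,\mu\rangle>\varepsilon .$$
Order preservation implies $0$-consistency, and distortion at most $\varepsilon$ implies $\varepsilon$-consistency. When $\mu$ has no ties, zero distortion implies order preservation.

### 2.2 Smoothed Price Model

Some genericity is necessary, since a pool of identical samples has a perfect coreset of size one. We use smoothed analysis (Spielman & Teng, 2004).

**Assumption 2.2 (Smoothed Prices).** For a constant $K\ge1$, we have $1\le N\le M/2$ and $M\le L^K$, and the following hold.

1. $v_i=w_i+\Sigma^{1/2}g_i$, where the $g_i$ are independent standard Gaussian vectors, $\mathbb E|w_i|^2\le L^K$, and $\Sigma$ is fixed with $L^{-K}I\preceq\Sigma\preceq L^KI$.
2. $\mu$ is Gaussian, with $\mathbb E|\mu|^2\le L^K$ and covariance at least $L^{-K}I$.
3. $\Xi=(\mu,\bar g,w_1,\dots,w_M)$ is independent of $(g_i-\bar g)_{i\le M}$.

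This covers two settings. In *pool compression*, the $w_i$ are arbitrary fixed vectors and $\mu=\bar v$. In *deployment*, $(\mu,w_1,\dots,w_M)$ is independent of the noise, with or without distribution shift.

Lower bounds need nothing more. For existence, the pool must also resemble its target. Call it **representative** if $M\ge c_0L^2$ and
$$V:=\mathbb E\Big[\frac1M\sum_i|\Sigma^{-1/2}(w_i-\bar w)|^2+N|\Sigma^{-1/2}(\bar v-\mu)|^2\Big]$$
satisfies $V=O(L)$ and $V=o(\sqrt M)$.

Compression of an i.i.d. Gaussian pool has $V=0$. If $\Sigma\succeq c_0I$ and $M/L^2\to\infty$, compression is representative for all $w_i$ with bounded coordinates. Under the same conditions, so is deployment when the $w_i-\mu$ are i.i.d., centered and coordinatewise bounded.

### 2.3 Comparison Entropy

The answer depends on two entropies:
$$B=\log\binom MN,\qquad h=\log|\mathcal Z| .$$

**Proposition 2.3 (Number of Comparisons).** *Under Assump. 2.1, let*
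$$h_*=\min_{\tau\ge0}\Big\{2C\tau+\sum_l\log\Big(1+\sum_{a\ne a'}e^{-\tau(\kappa_l(a)+\kappa_l(a'))}\Big)\Big\},\tag{2}$$
*where the inner sum is over ordered pairs in $\mathcal A_l$. Then $h_*=\Theta(L)$ and $h_*-O(\log^2L)\le h\le h_*$.*

**Remark.** See Appx. B.1 for the proof. With $m$ unconstrained candidates per layer, $|\mathcal Z|=(m^2-m+1)^L$. This is exponentially larger than the number of configurations and exponentially smaller than the number of pairs.

Assumps. 2.1 and 2.2 are in force from now on. The constant $A$ is sufficiently large in terms of $m,c_0,K$.

## 3 RANKING RIGIDITY ANALYSIS

The next theorem limits how far a price vector can move without changing the ranking.

**Theorem 3.1 (Rigidity).** *Let $\varepsilon=\varepsilon(L)\ge0$. W.h.p. over $\mu$, there is a linear subspace $W$ of dimension at most $\log^5L$ such that every $\varepsilon$-consistent $u\in\mathbb R^n$ satisfies*
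$$\operatorname{dist}(u,W)\le e^{A\log^2L}\,(\varepsilon+e^{-h})\,|u| .\tag{3}$$
*Conversely, w.h.p. every $u$ with $|u-\mu|\le L^{-A}e^{-h}$ is order preserving.*

**Remark.** The proof is in Appx. B.2. Comparing volumes at $\varepsilon=0$ shows that the order-preserving cone has normalized solid angle $\exp(-nh\pm O(L\log^5L))$. The subspace $W$ cannot be replaced by the line through $\mu$. If one coordinate exceeds the sum of the absolute values of all the others, it can be increased freely.

The argument has three steps.

1. We find a distribution on feasible comparisons that has almost full entropy and is nearly tied under the unperturbed prices.
2. The perturbation turns some of these into much closer ties, and these events are almost pairwise independent. This is enough to control their Gram matrix, so they span almost all directions.
3. A convexity argument turns the one-sided constraint from each near-tie into a two-sided one.

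## 4 OPTIMAL CORESET SIZE

### 4.1 The Order-Preservation Threshold

**Theorem 4.1 (Sharp Threshold and Optimal Distortion).** *Put $\Delta=A\log^5L$. Each statement holds w.h.p.*

1. *If $B\le n(h-\Delta)$, every coreset of size $N$ misorders some pair whose deployment gap exceeds $e^{-B/n-\Delta}$. In particular, none is order preserving, and $d^*\ge e^{-B/n-\Delta}$.*
2. *If the pool is representative, then $d^*\le e^{-B/n+\Delta}$.*
3. *If the pool is representative and $B\ge n(h+\Delta)$, then $d^*=0$ and an order-preserving coreset of size $N$ exists.*

**Remark.** Part 1 is proved in Appx. B.3, and Parts 2 and 3 in Appx. B.4. For $M=L^b$ with $b>2$, the critical size is
$$N=(1+o(1))\frac{nh_*}{(b-2)\log L}.$$
To leading order, it does not depend on the underlying prices or on the noise covariance. At the other extreme, half of a Gaussian pool can reproduce the pool's ranking once $M$ passes $(1+o(1))nh/\log2$, and not before.

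The best configuration is much cheaper to preserve.

**Corollary 4.2 (Top-1 Preservation).** *If the pool is representative and $N\ge L\log^2L$, then w.h.p. some coreset of size $N$ has the same unique price minimizer over $\mathcal F$ as $\mu$.*

**Remark.** See Appx. B.4. Passing from decision preservation to order preservation thus multiplies the required size by at least $\Omega(L/\log^3L)$.

### 4.2 Weighted Coresets

In pool compression, Carathéodory's theorem expresses $\bar v$ as a convex combination of $n+1$ samples, which can be found in polynomial time. Asking only for the ranking saves almost nothing here either.

**Theorem 4.3 (Weighted Lower Bound).** *If $N\le n-2\log^5L$, then w.h.p. no convex combination of $N$ pool vectors is order preserving.*

**Remark.** See Appx. B.3. For $M=L^b$ with $b>2$, insisting on equal weights therefore costs a factor $\Theta(L/\log L)$ in size.

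### 4.3 Computational Cost

**Theorem 4.4 (Hardness of Equal-Weight Selection).** *Suppose polynomial-size circuits, given $\mu,v_1,\dots,v_M$, return an order-preserving coreset of size $N$ with probability at least a constant $p>0$. Let $q\ge2$ be a polynomially bounded integer. Then there are polynomial-size circuits that, given a uniform $H\in\mathbb Z_q^{\lfloor n/2\rfloor\times M}$, return with probability at least $p-o(1)$ a nonzero $x\in\mathbb Z^M$ with*
$$\|x\|_\infty\le M,\qquad \|Hx\bmod q\|_\infty\le M^2 .$$

**Remark.** Residues are centered, and real inputs are read to polynomially many bits. The proof (Appx. B.5) combines Thm. 3.1 with the embedding of Vafa & Vaikuntanathan (2025). The output solves the short integer solution problem in normal form. For a sufficiently large polynomial prime $q$, that problem is as hard as approximating shortest independent lattice vectors within polynomial factors in the worst case (Ajtai, 1996; Micciancio & Regev, 2007).

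## 5 CONCLUSION

A budgeted ranking fixes almost all price directions to exponential accuracy. This determines the order-preservation threshold, the optimal one-sided distortion, and the benefit of sample weights. It suggests that efficient selectors should use weights or aim for less than the complete ranking.

The results are asymptotic and concern smoothed additive prices on the whole feasible family. They do not conflict with good empirical rankings of a short candidate list, such as the 32 configurations tested in the PPCC paper. We ran no experiments and did not optimize the logarithmic factors.

## REFERENCES

A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 2014.

M. Ajtai. Generating hard instances of lattice problems. In *Proc. STOC*, 1996.

Anonymous. PPCC: Price-preserving calibration coresets for post-training quantization. Submitted to ICLR 2027, 2026.

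L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, and L. Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. In *Proc. STOC*, 2004.

T. Fine and J. Gill. The enumeration of comparative probability relations. *Ann. Probab.*, 1976.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.

J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 1995.

A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 1952.

D. Maclagan. Boolean term orders and the root system $B_n$. arXiv:math/9809134, 1998.

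D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.

E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Qiu, J. Mu, W. Zhang, and Y. Shu. Predicting quantization price for selecting PTQ configurations before deployment. arXiv:2609.28270, 2026.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. In *Proc. COLT*, 2020.

N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

X. Xie. Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756, 2026.

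Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.*, 1989.

## A RELATED WORK

**Calibration Coreset Selection.** Order preservation and problem (1) are due to Anonymous (2026). That paper gives a margin condition for preserving the minimizer and an upper bound on its selector's moment discrepancy. It gives neither a lower bound on coreset size nor an existence theorem for order preservation.

**Orders of Subset Sums.** With two unconstrained candidates per layer, rankings correspond, up to signs, to representable comparative probability orders (Fine & Gill, 1976; Maclagan, 1998). The related count of threshold functions was obtained by Zuev (1989) and sharpened by Kahn et al. (1995) and Xie (2026). A count of cones does not show that the cone containing a random point is small, since a few large cones could carry most of the probability. Thm. 3.1 shows this near every prescribed price vector of polynomial norm, and under a knapsack constraint.

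**One-Bit Measurements.** A ranking is a list of sign measurements. With $s$ Gaussian measurement vectors, consistent reconstruction has error nearly proportional to $1/s$ (Jacques et al., 2013). For discrete vectors this fails at some signals, and the bound of Ai et al. (2014) has a term that does not decrease with $s$. For smoothed signals and outside $W$, Thm. 3.1 gives the rate $1/s$ for the discrete family $\mathcal Z$, up to a quasi-polynomial factor in $L$, with $s=|\mathcal Z|$ exponentially large.

**Random Subset Sums.** Our existence argument is a second-moment calculation in the tradition of Turner et al. (2020) and Becchetti et al. (2022), and we claim no novelty for that method. Their targets are prescribed boxes. Here the target is a random cone, and the main work is to determine its shape.

## B PROOFS

We use two published inequalities.

**Reverse hypercontractivity** (Mossel et al., 2006, Cor. 3.5, following Borell). Let $(x_l,x'_l)$ be independent pairs of uniform signs with correlation $\rho\in[0,1)$. If $E,E'$ are subsets of the cube, each of uniform measure $a$, then $\Pr(x\in E,x'\in E')\ge a^{2/(1-\rho)}$.

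**Hypercontractivity** (O'Donnell, 2014, Thm. 10.21). Consider a product of finite probability spaces in which each outcome of each factor has probability at least $p$. If $f$ is a sum of functions of at most $j$ coordinates each, then $\|f\|_q\le(q/p)^{j/2}\|f\|_2$ for $q\ge2$.

### B.1 Proof of Prop. 2.3

Let $\mathcal Z_l=\{0\}\cup\{e_{l,a}-e_{l,a'}:a\ne a'\}$. Set $k(0)=0$ and $k(e_{l,a}-e_{l,a'})=\kappa_l(a)+\kappa_l(a')$, and extend $k$ additively over layers. Let $\kappa\in\mathbb R^n$ be the vector of costs.

The cheapest pair realizing $z\in\prod_l\mathcal Z_l$ uses candidate $0$ wherever $z_l=0$. Its two costs are $(k(z)\pm\langle z,\kappa\rangle)/2$. Hence
$$z\in\mathcal Z\iff k(z)+|\langle z,\kappa\rangle|\le2C .\tag{4}$$

Let $\nu_\tau(z)\propto e^{-\tau k(z)}$ on $\prod_l\mathcal Z_l$. Under this law the layers are independent and symmetric. Let $\tau_*$ attain (2), and write $\nu=\nu_{\tau_*}$ and $\bar k=\mathbb E_\nu k$.

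Since $2C\tau_*\le h_*\le2L\log m$, we have $\tau_*=O(1)$. Thus $h_*=\Theta(L)$. Moreover, for some constant $p_0\in(0,1/3]$, every element of every $\mathcal Z_l$ has probability at least $p_0$ whenever $|\tau-\tau_*|\le1$.

Optimality gives $\bar k\le2C$ and $\tau_*(2C-\bar k)=0$. Therefore
$$\nu(z)=e^{-h_*+\tau_*(2C-k(z))}=e^{-h_*+\tau_*(\bar k-k(z))}.\tag{5}$$
By (4), $\nu(z)\ge e^{-h_*}$ on $\mathcal Z$, so $h\le h_*$. The remaining inequality follows from the next lemma with $\mu_0=0$.

**Lemma B.1 (Balanced Comparisons).** *Let $|\mu_0|\le L^{K+1}$. There are $\Lambda=\Theta(\log^2L)$ and a distribution $\pi$ on $\mathcal Z$ such that $\pi\le e^\Lambda\nu$ and $\max_z\pi(z)\le e^{\Lambda-h_*}$. On its support, $|\langle z,\mu_0\rangle|\le1$ and $|z|^2\ge p_0L$.*

*Proof.* **Step 1: one block.** For $J\subseteq[L]$, call the restriction $z_J$ *balanced* if $|\langle z_J,\mu_0\rangle|\le1/L$ and $|\langle z_J,\kappa\rangle|\le1/L$. We claim that, for a constant $A_1$,
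$$\nu_\tau(z_J\text{ is balanced})\ge L^{-A_1}\qquad\text{for all }J\text{ and }|\tau-\tau_*|\le1 .\tag{6}$$

We use the pigeonhole device of partial coloring. Independently for $l\in J$, draw $y_l$ from the law of $z_l$ conditioned to be nonzero. Also draw uniform signs $x_l,x'_l$, independent of $y_l$, that agree with probability $\nu_\tau(z_l=0)$. Then $y_l(x_l-x'_l)/2$ has the law of $z_l$.

Fix $y$, and tile the plane by squares of side $1/L$. The point $\sum_{l\in J}x_l(\langle y_l,\mu_0\rangle,\langle y_l,\kappa\rangle)$ lies in one of $L^{O(1)}$ squares. So some set $E$ of sign vectors, of measure at least $L^{-O(1)}$, maps into a single square. If $x,x'\in E$, the resulting $z_J$ is balanced.

The correlation $\rho_l$ of $x_l$ and $x'_l$ satisfies $|\rho_l|\le\rho:=1-2p_0$. We may thus write $x'_l=s_lx''_l$, where $x''$ is $\rho$-correlated with $x$ and the $s_l$ are independent signs of mean $\rho_l/\rho$. Given $s$, apply reverse hypercontractivity to $E$ and its coordinatewise reflection $sE$. This proves (6).

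**Step 2: meeting the budget.** Call a layer *costly* if $\max_a\kappa_l(a)\ge c_0/2$. At least $c_0L/2$ layers are costly. For each of them, the variance of $k(z_l)$ under $\nu_\tau$ is bounded below by a positive constant when $|\tau-\tau_*|\le1$.

Choose $A_2$ with $A_2^2/8\ge A_1+1$. Then take $A_3$ large and set $b=\lceil A_3\log L\rceil$. Let $r=O(\log L)$ be maximal with $(2^{r-1}-1)b\le c_0L/2$. Form disjoint blocks $J_2,\dots,J_r$ of costly layers, of sizes $L_j=2^{r-j}b$. Put all other layers in $J_1$, and set $L_1=L$. Then $L_{j-1}=O(L_j)$, with a constant independent of $A_3$.

Let $t=A_2\sqrt{b\log L}=O(\log L)$, and define
$$Y_0=t+1,\qquad Y_j=Y_{j-1}+k(z_{J_j})-\mathbb E_\nu k(z_{J_j}).$$
Block $j$ *succeeds* if it is balanced and $|Y_j|\le A_2\sqrt{L_j\log L}$.

Fix successful outcomes of the earlier blocks. For $j=1$, take $\tau=\tau_*$, so that $Y_1$ has mean $O(\log L)$. For $j\ge2$, the derivative of $\mathbb E_{\nu_\tau}k(z_{J_j})$ in $\tau$ is minus the variance, which is $-\Theta(L_j)$. For large $A_3$, we can therefore choose $\tau$ with
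$$|\tau-\tau_*|=O\big(A_2\sqrt{\log L/L_j}\big)\le1$$
such that $Y_j$ has mean zero when block $j$ is drawn from $\nu_\tau$.

In both cases, Hoeffding's inequality shows that $Y_j$ deviates from its mean by more than $\frac12A_2\sqrt{L_j\log L}$ with probability at most $2L^{-A_2^2/8}$. By (6), the block succeeds with $\nu_\tau$-probability at least $L^{-A_1}/2$.

For $j\ge2$, Taylor expansion of the block's log-partition function about $\tau$ gives
$$\log\frac{\nu(z_{J_j})}{\nu_\tau(z_{J_j})}=(\tau-\tau_*)Y_j-O\big(L_j(\tau-\tau_*)^2\big).$$
On success, this is at least $-O(\log L)$. Each block therefore succeeds with conditional $\nu$-probability at least $L^{-O(1)}$. All blocks succeed with probability at least $e^{-O(\log^2L)}$.

**Step 3: conditioning.** If all blocks succeed, then $|\langle z,\mu_0\rangle|$ and $|\langle z,\kappa\rangle|$ are at most $r/L\le1$. Also $|Y_r|\le t$, which means $\bar k-2t-1\le k(z)\le\bar k-1$. By (4) and (5), $z\in\mathcal Z$ and $\nu(z)\le L^{O(1)}e^{-h_*}$.

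Each layer is nonzero with probability at least $2p_0$, so $\nu(|z|^2<p_0L)\le e^{-\Omega(L)}$. Take $\pi$ to be $\nu$ conditioned on the success of all blocks and on $|z|^2\ge p_0L$. ∎

### B.2 Proof of Thm. 3.1

In the next two lemmas, $\mu=\mu_0+g$, where $g$ is standard Gaussian and $\mu_0$ is fixed with $|\mu_0|\le L^{K+1}$.

**Lemma B.2 (Near-Ties Span).** *Let $s$ be an integer with $L^3\le s\le e^{h-\Lambda}$, and put $\delta=L^3/s$. Draw $z_1,\dots,z_s$ i.i.d. from $\pi$, independently of $\mu$. W.h.p. there is a subspace $W$ of dimension at most $\log^5L$ such that, for all $u$,*
$$\operatorname{dist}(u,W)^2\le\frac{2L}{p_0}\,\max\big\{\langle z_j,u\rangle^2:\ |\langle z_j,\mu\rangle|\le\delta\big\}.$$

*Proof.* **Step 1: moments of $\pi$.** Write $\Gamma_\pi=\mathbb E_\pi zz^\top$ and $\Gamma_\nu=\mathbb E_\nu zz^\top$. The matrix $\Gamma_\nu$ is block diagonal, and each $e_{l,a}$ has probability at least $p_0$. Hence $\Gamma_\nu\succeq p_0I$.

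For symmetric $D$ with $\|D\|_F=1$, let $f=\langle D,zz^\top-\Gamma_\nu\rangle$. Split $f$ into centered terms indexed by single layers and by pairs of layers. These terms are orthogonal under $\nu$. Each has second moment at most a constant times the squared Frobenius norm of its block of $D$. Thus $\|f\|_{L^2(\nu)}=O(1)$, and hypercontractivity with $q=\Lambda$ gives
$$|\mathbb E_\pi f|\le\|f\|_{L^q(\pi)}\le e^{\Lambda/q}\|f\|_{L^q(\nu)}=O(\Lambda).$$
It follows that $\|\Gamma_\pi-\Gamma_\nu\|_F=O(\Lambda)$.

Apply the same argument to $\langle z,z'\rangle$, treating each pair $(z_l,z'_l)$ as one coordinate. This function has degree one and $L^2(\nu\otimes\nu)$ norm $O(\sqrt L)$. Its $L^8(\pi\otimes\pi)$ norm is therefore $O(\sqrt{\Lambda L})$. So the cosine $\rho$ between independent $z,z'\sim\pi$ satisfies
$$\mathbb E\rho^8=O\big((\Lambda/L)^4\big).\tag{7}$$

**Step 2: pairs of near-ties.** For $z$ in the support of $\pi$, let $T_z$ be the event $|\langle z,\mu\rangle|\le\delta$. Since $\delta\le1$, $|\langle z,\mu_0\rangle|\le1$ and $|z|^2\ge p_0L$,
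$$\Pr(T_z)\ge\frac{2\delta}{\sqrt{2\pi}\,|z|}\,\big(1-O(1/L)\big).$$
Put $R(z,z')=\Pr(T_z\cap T_{z'})/(\Pr T_z\Pr T_{z'})$. If $z'=\pm z$, then $R=O(\sqrt L/\delta)$.

Otherwise $z$ and $z'$ are not parallel. Bounding the joint Gaussian density by its maximum gives $R\le(1+O(1/L))/\sqrt{1-\rho^2}$. The number $|z|^2|z'|^2(1-\rho^2)$ is a positive integer, so $1-\rho^2\ge1/(4L^2)$. Consequently,
$$R\le1+O\big(1/L+\rho^2+L\,\mathbf 1_{\{|\rho|>1/2\}}\big).\tag{8}$$

**Step 3: the Gram matrix.** Define
$$\omega_j=\frac{\mathbf 1_{T_{z_j}}}{s\Pr_\mu(T_{z_j})},\qquad G=\sum_j\omega_jz_jz_j^\top .$$
Then $\mathbb EG=\Gamma_\pi$, $\mathbb E\sum_j\omega_j=1$, and
$$\mathbb E\|G\|_F^2=s^{-2}\sum_{j,j'}\mathbb E\big[\langle z_j,z_{j'}\rangle^2R(z_j,z_{j'})\big].$$

Since $\max\pi\le1/s$, the expected fraction of index pairs with $z_j=\pm z_{j'}$ is at most $3/s$. These pairs contribute $O(L^{5/2}/(s\delta))=o(1)$.

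For the other pairs, use (7), (8), the identity $\mathbb E\langle z,z'\rangle^2=\|\Gamma_\pi\|_F^2$, and the bound $\langle z,z'\rangle^2\le4L^2\rho^2$. They contribute at most
$$\|\Gamma_\pi\|_F^2+O\big(L\,\mathbb E\rho^2+L^2\,\mathbb E\rho^4+L^3\,\mathbb E\rho^8\big)=\|\Gamma_\pi\|_F^2+O(\Lambda^2).$$
With Step 1, this gives $\mathbb E\|G-\Gamma_\nu\|_F^2=O(\log^4L)$.

Let $W$ be spanned by the eigenvectors of $G$ with eigenvalue below $p_0/2$. Then $(p_0/2)^2\dim W\le\|G-\Gamma_\nu\|_F^2$. By Markov's inequality, w.h.p. $\dim W\le\log^5L$ and $\sum_j\omega_j\le L$. The claim now follows from
$$\tfrac{p_0}2\operatorname{dist}(u,W)^2\le u^\top Gu=\sum_j\omega_j\langle z_j,u\rangle^2 .\qquad∎$$

The next lemma uses the idea behind Macbeath regions (Macbeath, 1952): a typical point of a convex cell is deep inside it relative to all facets at once.

**Lemma B.3 (Two-Sided Control).** *Fix finitely many nonzero vectors $z_j$. With probability $1-O(1/L)$, every unit vector $u$ that has the same signs as $\mu$ against all $z_j$ satisfies*
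$$|\langle z_j,u\rangle|\le L^{O(1)}|\langle z_j,\mu\rangle|\quad\text{for all }j.$$
*The constants do not depend on the vectors or on their number.*

*Proof.* Let $R=|\mu_0|+n$. The open ball of radius $R$ about the origin contains $\mu$ with probability at least $1-1/n$. The hyperplanes $z_j^\perp$ cut this ball into open convex cells. For a cell $\mathcal K$ with centroid $c$, put $\mathcal K'=tc+(1-t)\mathcal K$, where $t=1/(LR^2)$.

This contraction moves each point by at most $2Rt$. On the ball, the log-density of $\mu$ has gradient of norm at most $2R$. A change of variables gives
$$\Pr(\mu\in\mathcal K')\ge(1-t)^ne^{-4R^2t}\Pr(\mu\in\mathcal K)=(1-O(1/L))\Pr(\mu\in\mathcal K).$$
Summing over cells, $\mu$ lies in the contraction of its own cell $\mathcal K$ with probability $1-O(1/L)$.

On that event, let $f=\pm\langle z_j,\cdot\rangle$ be positive on $\mathcal K$. Then $f(\mu)\ge tf(c)$. The vector $u$ also lies in $\mathcal K$. By the classical Minkowski–Radon inequality, $c-(u-c)/n$ lies in the closure of $\mathcal K$. Hence $f(u)\le(n+1)f(c)\le(n+1)f(\mu)/t$. ∎

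*Proof of Thm. 3.1.* Write $\mu=L^{-K/2}(\mu_0+g)$, with $g$ standard Gaussian and independent of $\mu_0$. W.h.p. $|\mu_0|\le L^{K+1}$. Condition on such a $\mu_0$, and multiply $\mu$ and $\varepsilon$ by $L^{K/2}$. The factor $e^{A\log^2L}$ absorbs this rescaling.

Set $s=\lfloor\min\{1/(L\varepsilon),e^{h-\Lambda}\}\rfloor$. If $s<L^3$, then $\varepsilon>L^{-4}$ and (3) holds with $W=\{0\}$.

Otherwise draw $z_1,\dots,z_s$ as in Lem. B.2. The probability that some $|\langle z_j,\mu\rangle|$ is at most $\varepsilon$ is at most $s\varepsilon\le1/L$. Outside this event, every $\varepsilon$-consistent $u$ has the same signs as $\mu$ against all $z_j$, because $\mathcal Z=-\mathcal Z$. Lems. B.2 and B.3 then give, w.h.p. and for all such $u$,
$$\operatorname{dist}(u,W)\le L^{O(1)}\delta|u|\le L^{O(1)}(\varepsilon+e^{\Lambda-h})|u| .$$
This proves (3). The existence of such a $W$ is a property of $\mu$ alone, so the auxiliary randomness can be discarded.

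For the converse, return to the original scale. Each nonzero comparison has $\operatorname{Var}\langle z,\mu\rangle\ge L^{-K}$. A union bound over the $e^h$ comparisons shows that w.h.p.
$$\min_{z\in\mathcal Z\setminus\{0\}}|\langle z,\mu\rangle|>L^{-K}e^{-h}.\tag{9}$$
Since $|z|\le\sqrt{2L}$, a perturbation of norm at most $L^{-A}e^{-h}$ changes no sign. ∎

### B.3 Proofs of Thm. 4.1(1) and Thm. 4.3

Condition on a value of $\Xi$ for which (3) holds at the relevant $\varepsilon$. Enlarge $W$ to dimension $\ell=\lfloor\log^5L\rfloor$.

Let $\theta$ be a probability vector with at most $N$ nonzero entries, and put $v_\theta=\sum_i\theta_iv_i$. Given $\Xi$, this vector is Gaussian with covariance $(|\theta|^2-1/M)\Sigma\succeq\Sigma/(2N)$. Bounding the density of its projection onto $W^\perp$ gives
$$\Pr\big(\operatorname{dist}(v_\theta,W)\le\eta\mid\Xi\big)\le(L^{O(1)}\eta)^{n-\ell}.\tag{10}$$
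Also, w.h.p. $\max_i|v_i|\le L^{O(1)}$. On that event, (3) places every $\varepsilon$-consistent $v_\theta$ within $e^{O(\log^2L)}(\varepsilon+e^{-h})$ of $W$.

*Proof of Thm. 4.1(1).* Take $\varepsilon=e^{-B/n-\Delta}\ge e^{-h}$, and sum (10) over the $e^B$ coresets. The logarithm of this sum is at most
$$B-(n-\ell)\big(B/n+\Delta-O(\log^2L)\big)\le\ell h-\tfrac12n\Delta .$$
Since $h\le2L\log m$ and $n\ge L$, this tends to $-\infty$ for large $A$. So w.h.p. no coreset is $\varepsilon$-consistent. ∎

*Proof of Thm. 4.3.* Take $\varepsilon=0$. For each of the at most $M^N$ supports, choose an $e^{-h}$-net of its simplex in $\ell_1$, with at most $(3e^h)^N$ points. If an order-preserving combination exists, then some net point $\theta$ has $\operatorname{dist}(v_\theta,W)\le e^{-h+O(\log^2L)}$. By (10), the logarithm of the probability of this event is at most
$$N\log(3M)+Nh-(n-\ell)\big(h-O(\log^2L)\big)\le O(L\log^2L)-h\log^5L .$$
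This tends to $-\infty$ because $h=\Theta(L)$. ∎

### B.4 Proofs of Thm. 4.1(2, 3) and Cor. 4.2

We aim slightly beyond $\mu$, so that every positive gap expands.

**Lemma B.4 (Hitting a Dilated Target).** *Suppose the pool is representative and $N\ge L\log^2L$. Put $t=L^{-2K}$. W.h.p. some $S$ of size $N$ satisfies $|v_S-(1+t)\mu|\le L^{O(1)}e^{-B/n}$.*

*Proof.* Let $\sigma^2=1/N-1/M$, and write
$$\sigma^{-1}\Sigma^{-1/2}\big(v_S-(1+t)\mu\big)=a_S+\xi_S,$$
where
$$\xi_S=\frac{g_S-\bar g}{\sigma},\qquad a_S=\frac{\Sigma^{-1/2}(w_S-\bar w+\bar v-(1+t)\mu)}{\sigma}.$$
The $a_S$ are determined by $\Xi$. The $\xi_S$ are standard Gaussian and independent of $\Xi$. Their cross-covariance is $\rho I$, where
$$\rho=\frac{M|S\cap S'|-N^2}{N(M-N)} .$$

By the variance formula for sampling without replacement, the average of $|a_S|^2$ over $S$ has expectation $O(V+1)$. Choose $V'$ such that
$$V'/(V+1)\to\infty,\qquad V'=o(\sqrt M),\qquad V'\le L\log L .$$
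W.h.p. the family $\mathcal G=\{S:|a_S|^2\le V'\}$ contains at least half of all coresets. Condition on such a $\Xi$.

Let $r=nL^3e^{-B/n}$. Since $B\ge N\log2$, we have $r\le1$ for large $L$. For $S\in\mathcal G$, let $E_S$ be the event $|a_S+\xi_S|\le r$. On this event, $|\xi_S|^2\le4V'$. Inscribing a cube in the ball gives
$$\Pr(E_S)\ge\big(2r/\sqrt{2\pi n}\big)^ne^{-2V'}\ge L^ne^{-B}.$$

Set $Y=|\mathcal G|^{-1}\sum_{S\in\mathcal G}\mathbf 1_{E_S}/\Pr(E_S)$. Then $\mathbb EY=1$, and $\mathbb EY^2$ is the average over $\mathcal G^2$ of
$$R=\frac{\Pr(E_S\cap E_{S'})}{\Pr(E_S)\Pr(E_{S'})}.$$
For $|\rho|<1$, the joint density of $(\xi_S,\xi_{S'})$ at $(x,y)$, divided by the product of its marginals, is
$$(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)}.$$
The exponent is at most $|\rho|(|x|^2+|y|^2)/2$. Hence $R\le(1-\rho^2)^{-n/2}e^{4V'|\rho|}$.

An average of a nonnegative quantity over $\mathcal G^2$ is at most four times its average over all pairs. We split the pairs into three ranges.

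*Pairs with $|\rho|=1$.* Here $S'$ is $S$ or its complement. These pairs contribute at most $(2/|\mathcal G|)L^{-n}e^B\le4L^{-n}$.

*Pairs with $1/2<|\rho|<1$.* The denominator of $\rho$ is at most $M^2$, so $1-\rho^2\ge M^{-2}$ and $R\le e^{O(L\log L)}$. By Hoeffding's inequality for sampling without replacement, these pairs form a fraction at most $2e^{-N/8}$ of all pairs. They contribute $o(1)$.

*Pairs with $|\rho|\le1/2$.* Here $R\le e^X$, where $X=n\rho^2+4V'|\rho|$. For independent uniform $S,S'$, we have $\mathbb E\rho^2=1/(M-1)$. Thus $X\to0$ in probability.

Let $\lambda=2n+8V'$, so that $2X\le\lambda|\rho|$, $\lambda=O(\sqrt M)$ and $\lambda=o(N)$. The moment generating function of $|S\cap S'|$ is at most that of $\mathrm{Bin}(N,N/M)$ (Hoeffding, 1963, Thm. 4). For $|\zeta|\le1$, this gives
$$\mathbb E\exp\big(\zeta(|S\cap S'|-N^2/M)\big)\le\exp(\zeta^2N^2/M).$$
Taking $\zeta=\pm\lambda M/(N(M-N))$ yields $\mathbb Ee^{2X}\le2e^{4\lambda^2/M}=O(1)$. So $e^X$ is uniformly integrable, and $\mathbb E(e^X-1)\to0$. These pairs contribute at most $1+4\,\mathbb E(e^X-1)=1+o(1)$.

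Altogether $\mathbb EY^2=1+o(1)$, so w.h.p. $Y>0$. Multiplying back by $\sigma\Sigma^{1/2}$ proves the lemma. ∎

*Proof of Thm. 4.1(2, 3).* If $N<L\log^2L$, then $B/n\le K\log^3L$. In that case Part 2 holds because w.h.p. every distortion is at most $L^{O(1)}$, and the hypothesis of Part 3 fails.

Otherwise take $S$ from Lem. B.4. For every comparison with $\langle z,\mu\rangle>0$,
$$\langle z,\mu-v_S\rangle\le L^{O(1)}e^{-B/n}-t\langle z,\mu\rangle .\tag{11}$$
This proves Part 2. If $B/n\ge h+\Delta$, then (9) makes the right side negative for every such $z$. This proves Part 3. ∎

*Proof of Cor. 4.2.* We use the isolation argument of Beier & Vöcking (2004). For coordinate $i$, let $D_i$ be the minimum feasible price with $e(\alpha)_i=1$, minus the minimum with $e(\alpha)_i=0$. Then $D_i$ equals $\mu_i$ plus a function of the other coordinates. The conditional variance of $\mu_i$ given those coordinates is at least $L^{-K}$. So w.h.p. $|D_i|>L^{-K-2}$ for all $i$.

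The best and second-best configurations differ in some coordinate $i$, and their gap is $|D_i|$. By (11) and $B\ge N\log2$, some coreset has distortion $L^{-\Omega(\log L)}$. This is smaller than the gap, so the coreset preserves the minimizer. ∎

### B.5 Proof of Thm. 4.4

By averaging, fix a polynomially bounded value of $\Xi$ for which (3) holds at $\varepsilon=0$ and the selector succeeds with conditional probability at least $p-o(1)$. This also fixes $W$ and $\bar v$. Choose a matrix $\Pi$ with $\lfloor n/2\rfloor$ orthonormal rows such that $\Pi\Sigma^{-1/2}$ annihilates $W$ and $\bar v$. Hardwire $\Xi$, $\Sigma$ and $\Pi$ into the circuit.

For independent standard Gaussians $g'_i$, the vectors
$$v_i=w_i+\Sigma^{1/2}(g'_i-\bar g'+\bar g)$$
have the correct conditional law. The matrix $G$ with columns $\Pi(\Sigma^{-1/2}w_i+g'_i)$ has independent Gaussian entries of variance one. By Poisson summation, a Gaussian of standard deviation $L$, reduced modulo one, is within total variation $e^{-\Omega(L^2)}$ of uniform. So $\lfloor qLG\rfloor\bmod q$ is within $o(1)$ of a uniform matrix.

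Given $H$, sample each entry of $G$ by rejection, conditioned on $\lfloor qLG_{ji}\rfloor\equiv H_{ji}\pmod q$. This takes $O(q)$ expected trials per entry. Complete the $g'_i$ with independent Gaussian components orthogonal to the rows of $\Pi$. The resulting pool is within total variation $o(1)$ of the correct law.

Run the selector, and let $S$ be its output. Put $x=M\mathbf 1_S-N\mathbf 1$. Then $x\ne0$, $\|x\|_\infty\le M$, $\|x\|_1\le M^2/2$, and $\sum_ix_i=0$. The last identity gives
$$Gx=MN\,\Pi\Sigma^{-1/2}(v_S-\bar v).$$
With probability at least $p-o(1)$, the set $S$ is order preserving and the pool is polynomially bounded. Then (3) gives $|Gx|\le e^{-\Omega(L)}$. Since $Hx\equiv\lfloor qLG\rfloor x\pmod q$,
$$\|Hx\bmod q\|_\infty\le qL|Gx|+\|x\|_1\le M^2 .$$
Truncating the rejection sampling after polynomially many trials, and computing to polynomially many bits, changes the success probability by $o(1)$. ∎
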